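\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bd}{\bar d}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bp}{\bar p}
\newcommand{\bx}{\bar x}
\newcommand{\bg}{\bar\gamma}
\newcommand{\om}{\bar m}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
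\newcommand{\hX}{\widehat X}
\newcommand{\hZ}{\widehat Z}
\newcommand{\av}{\operatorname{av}}
\newcommand{\nk}[1]{\|#1\|_\kappa}
\newcommand{\ns}[1]{\|#1\|_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact error rates in noisy semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov and Dreveton proposed a continuous relaxation of the Maximum A Posteriori (MAP) estimator for a two-class Degree Corrected Stochastic Block Model (DC-SBM) with a noisy oracle. Their error bound is inversely proportional to the signal-to-noise ratio. We determine the error of a degree-normalized form of this relaxation, for degrees that may diverge arbitrarily slowly. For every weight given to the oracle, the error is exponentially small, and it vanishes whenever that of some estimator does. We compute the exact exponent as a function of this weight and of the oracle's noise, and show that a small weight attains the Bayes exponent even when labels are scarce. Finally, given enough labels, we obtain the error up to a factor $1+o(1)$. With a default weight and no refinement step, it is at most $\sqrt e+o(1)$ times the Bayes risk.
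\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning (SSL) classifies the nodes of a network from its edges and a few revealed labels. When some of these labels are wrong, one would like to know how many are needed, how much they should be trusted, and what is lost by using a tractable method.

In this paper, we answer these questions in the setting of \cite{AD}. The graph is a two-class DC-SBM \cite{KN} with $n$ nodes and affinities $\pin>\pout$. For each node, an oracle gives the right label with probability $\eta_1$, the wrong label with probability $\eta_0$, and otherwise nothing. The method of \cite{AD} minimizes over a sphere the sum of a cut term and of $\lambda$ times a loss on the labeled nodes. Put $\ba=\frac n2(\pin-\pout)$ and $J=\frac{n(\pin-\pout)^2}{2(\pin+\pout)}$. The main result of that paper, \cite[Theorem 3.1]{AD}, states that if $\lambda\gg\eta_0n\sqrt{\eta_1+\eta_0}$, then with high probability the fraction of misclassified unlabeled nodes is at most
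\begin{equation}\label{eq:old}
C\Big(\frac{\ba+\lambda}{\lambda}\Big)^2\frac{1}{(\eta_1+\eta_0)(\eta_1-\eta_0)^2J}.
\end{equation}
This is polynomial in $J$, and it tends to zero only if the number of labels is much larger than $nJ^{-1/3}$.

We study the same relaxation with the centering and the sphere adapted to the degrees. Some such change is needed, since \eqref{eq:old} can fail for the original version when the degrees are heterogeneous (Remark~\ref{rem:counter}). Our main result, Theorem~\ref{thm:main}, has three parts.

We first replace \eqref{eq:old} by the bound $C(e^{-cJ}+e^{-cN}+n^{-r})$ on the expected error, where $N\asymp n(\eta_1-\eta_0)^2/(\eta_1+\eta_0)$ is an effective number of labels. It holds for every $\lambda>0$. In particular, at a fixed noise rate, any diverging number of labels is enough.

We then find the exact exponent. For $\lambda\ll\ba$ it equals the Bayes exponent, whether the graph or the oracle is the limiting factor. For general $\lambda$ and $N\gg J$, we give a formula for it. It falls short of the Bayes exponent by an amount of order $J\eta_0\min(1,\lambda/\ba)^2$. Thus relying heavily on a noisy oracle has a cost, which \eqref{eq:old} does not show.

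Finally, when this shortfall is bounded, we compute the leading constant. For $\lambda=1$ the error is within a factor $\sqrt e+o(1)$ of the Bayes risk, provided the labels are not the limiting factor.

Several lines of work are close to ours. Optimal exponents for unsupervised clustering were found in \cite{ZZ} for the SBM and in \cite{GMZZ} for the DC-SBM, where they are attained by a two-stage algorithm. In the SBM they are also attained by semidefinite programming \cite{FC}. The exponent of spectral clustering in the SBM is determined in \cite{AFWZ} for logarithmic degrees and in \cite{Zhang} for sparser graphs. These results leave a factor $e^{o(J)}$ undetermined. Guarantees up to an unspecified constant factor are known for likelihood-based refinements in the SBM \cite{ZL,Zhou}. The recent paper \cite{Zhou} is the closest to our third result; it has no degree correction and no oracle, and it requires $\pin-\pout\asymp\pin$.

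With side information, exact recovery thresholds are given in \cite{SN} and reached by spectral methods in \cite{GJ}. Error bounds for other SSL methods appear in \cite{FN,JK}, and belief propagation is optimal in the SBM with bounded degrees \cite{YP}. To our knowledge, the dependence of the exponent on $\lambda$ is new, and no method had been shown to come within an explicit constant factor of the Bayes risk in a DC-SBM with $J\to\infty$.

Our proofs borrow the graph decomposition of \cite{LLV}, the leave-one-out method of \cite{AFWZ}, and the truncation of large coordinates from \cite{Zhang}. Treating a leave-one-out score as a perturbation of the ideal one, under an exponential tilt, also appears in \cite{Zhou}. The additional difficulties are that the linear system solved by the relaxation may be nearly singular, that its sphere depends on the graph, and that its solution need not be close to the true labels.

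The paper is organized as follows. Section~\ref{sec:model} gives the model and lower bounds for all estimators. Section~\ref{sec:relax} presents the relaxation, the main theorem and its corollaries. The supporting lemmas are proved in the appendices.

\section{Bayes risk in a noisy semi-supervised setting}\label{sec:model}

\subsection{Problem formulation and notations}

The labels $Z_i$ are uniform on $\{-1,1\}$. The weights $\theta_i$ follow a fixed law of mean one, whose support has minimum $\theta_{\min}>0$ and maximum $\theta_{\max}<\infty$. The oracle is $s_i=\sigma_iZ_i$, where $\sigma_i$ equals $1$, $-1$, $0$ with probabilities $\eta_1$, $\eta_0$, $1-\eta$, and $\eta=\eta_1+\eta_0$. All these variables are independent. Given them, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with mean $\theta_i\theta_j\pin$ if $Z_i=Z_j$ and $\theta_i\theta_j\pout$ otherwise, and $A_{ii}=0$.

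\begin{assumption}\label{ass}
For a constant $c_0>0$, we have $\eta_1>\eta_0$, $\eta\le1-c_0$, and
\[
0\le\pout<\pin\le\min\{(\log n)^{-3},\ \theta_{\max}^{-2}/2\}.
\]
\end{assumption}

This is assumed throughout. It excludes nearly dense graphs and nearly complete labelings, both of which are allowed in \cite{AD}. As there, we measure the error on unlabeled nodes. The risk of an estimator $\hZ$ is
\[
\cR(\hZ)=\frac1n\sum_{i=1}^n\pr\big(\hZ_i\ne Z_i\mid s_i=0\big),
\]
with no minimum over a global sign. Its infimum over all functions of $(A,s)$ is the Bayes risk.

\emph{Notations.} We set
\[
\bp=\frac{\pin+\pout}2,\quad \bd=n\bp,\quad \rho=\frac{\pin-\pout}{\pin+\pout},\quad \ba=\rho\bd,\quad J=\rho^2\bd,\quad \delta=\eta_1-\eta_0,
\]
and $t_0=\frac12\log(\pin/\pout)$, so that $\tanh t_0=\rho$. When $\pin/\pout$ is bounded, $t_0\asymp\rho$. The information in the graph and in the oracle is measured by
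\[
I=\bd\big(1-\sqrt{1-\rho^2}\big)\in[J/2,J],\qquad
N=-n\log\big(1-(\sqrt{\eta_1}-\sqrt{\eta_0})^2\big)\asymp n\delta^2/\eta .
\]
The set of labeled nodes is $\ell$, and $\cP=\operatorname{diag}(|s_i|)$. The vector of degrees is $d$, the all-ones vector is $\mathbf 1$, the entrywise product is $\odot$, and $u=\theta\odot Z$. Inside an expectation, $(\theta,\sigma)$ denotes a copy of $(\theta_i,\sigma_i)$.

\subsection{Lower bounds for semi-supervised recovery in DC-SBM}

Our benchmark is the error of a test that knows every label but one. It is asymptotically
\[
\cR_*=\E\,R(\theta),\qquad
R(\vartheta)=\frac{\coth(t_0/2)}{2}\,\frac{e^{-\vartheta I}}{\big(2\pi\vartheta n\sqrt{\pin\pout}\big)^{1/2}} .
\]

\begin{proposition}\label{prop:lower}
Every estimator satisfies $\cR(\hZ)\ge\frac12e^{-N-C\sqrt N}$ and $\cR(\hZ)\ge\frac14e^{-CJ}$. If $\pin/\pout$ is bounded and $1\ll J\lesssim\log n$, then also $\cR(\hZ)\ge(1-o(1))\cR_*$, and $\cR_*=e^{-(1+o(1))\theta_{\min}I}$.
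\end{proposition}

These are two-point testing bounds of a standard kind. They are proved in Appendix~\ref{app:lower}.

\section{Exact error of a continuous relaxation}\label{sec:relax}

\subsection{Continuous relaxation of the MAP}

The relaxations in \cite[(3.1)]{AD} use the matrix $A-\tau\mathbf 1\mathbf 1^T$ and a sphere $\sum_i\kappa_ix_i^2=\sum_i\kappa_i$. The theorem there takes $\kappa_i=1$, and the experiments take $\kappa_i=d_i$. In the likelihood of a sparse DC-SBM, the centering is proportional to $\theta\theta^T$. Estimating $\theta$ by the degrees leads to the modularity matrix \cite{Newman}. We therefore take
\[
B=A-\frac{dd^T}{d^T\mathbf 1},\qquad \kappa_i=\max(d_i,\kappa_0),\qquad K=\operatorname{diag}(\kappa_i),\qquad V=\sum_{i\ge1}\kappa_i,
\]
with $B=0$ if there is no edge. The floor $\kappa_0$ is any fixed number with $c_0\bd\le\kappa_0\le(1-c_0)\theta_{\min}\bd$.

\begin{algo}\label{algo}
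Given $A$, $s$, $\kappa_0$ and $\lambda>0$, compute
\[
\hX\in\operatorname*{arg\,min}_{x^TKx=V}\ \big(-x^TBx+\lambda\|s-\cP x\|^2\big).
\]
Return $\hZ_i=1$ if $\hX_i>0$, and $\hZ_i=-1$ otherwise.
\end{algo}

In the variable $K^{1/2}x$ this is the constrained eigenvalue problem of \cite{GGM}, so it is solved in the same way as in \cite{AD}.

\begin{remark}\label{rem:counter}
With $\kappa_i=1$ and the matrix $A-\tau\mathbf 1\mathbf 1^T$, the bound \eqref{eq:old} can fail. Let $\theta_i$ be uniform on $\{\frac12,\frac32\}$, and take $\bd=\sqrt n$, $\rho=\eta_1=\frac1{20}$, $\eta_0=0$, $\lambda=\ba$ and $\tau=1$. The hypotheses of \cite[Theorem 3.1]{AD} hold, and \eqref{eq:old} tends to zero. With high probability, uniformly on $\|x\|^2=n$,
\[
x^TAx=n\bd\,\big[(\theta^Tx/n)^2+\rho(u^Tx/n)^2+o(1)\big].
\]
The sign vector $w=2(\theta-\mathbf 1)$ has cost at most $-(0.24-o(1))n\bd$. Since $\rho(u^Tx/n)^2\le\frac1{16}+o(1)$, a minimizer has $\mathbf 1^Tx=o(n)$ and $(w^Tx/n)^2\ge0.71-o(1)$. By Cauchy--Schwarz, its signs agree with $w$, or with $-w$, on at least $(0.71-o(1))n$ nodes. As $w$ is independent of $Z$, at least $(0.16-o(1))n$ unlabeled nodes are misclassified. The reason is that $A$ concentrates around its expectation given $\theta$, and not around the average of that matrix over $\theta$.
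\end{remark}

\subsection{Mean-field solution}\label{sec:mf}

The solution will be close to $\bx_i=\psi(\theta_i,\sigma_i)Z_i$, where
\begin{equation}\label{eq:mf}
\psi=\psi_0(1-\omega|\sigma|)+\omega\sigma,\qquad \omega=\frac{\lambda}{g\ba\theta+\lambda},\qquad
\E\theta\psi^2=1,\qquad \om:=\E\theta\psi=g\psi_0 .
\end{equation}
The last two equations are to be solved for the constants $g$ and $\psi_0$. Given $g\in[1-\eta,1]$, the equation $\E\theta\psi^2=1$ has one positive root $\psi_0$. It lies in $[1,c_0^{-1/2}]$ and is continuous in $g$. The remaining equation reads
\begin{equation}\label{eq:g}
g=1-(\eta-\delta/\psi_0)\,\E\theta\omega ,
\end{equation}
and its right side lies in $[1-\eta,1]$. Hence there is a solution, and we fix one. Note that $|\psi|\le\psi_0$ and $c_0\le\om\le1$. Define
\[
\Gamma(t)=\bd\;\E\,\theta\big[\rho\sinh(t\psi)-\cosh(t\psi)+1\big],\qquad I_\lambda=\sup_t\Gamma(t),\qquad \Delta=J(1-\om^2).
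\]

\begin{lemma}\label{lem:mf}
There are constants $c,c'>0$ with $\Gamma(c\rho)\ge c'J$. Moreover, $\Delta\asymp J\eta_0\min(1,\lambda/\ba)^2$ and $|\psi-1|\lesssim\min(1,\lambda/\ba)$. If $\pin/\pout$ is bounded, then $I-I_\lambda\asymp\Delta$.
\end{lemma}

\begin{proof}
The first claim follows from $\Gamma(t)\ge\bd(\rho\om t-Ct^2)$ for $0\le t\le1$. Next, $\omega\asymp\omega_*:=\min(1,\lambda/\ba)$. As a function of $\psi_0\ge1$, the quantity $\E\theta\psi^2$ starts at $1-4\eta_0\E\theta\omega(1-\omega)$ and has slope at least $2c_0$. So $\psi_0-1\lesssim\eta_0\omega_*$, which gives $|\psi-1|\lesssim\omega_*$ and $\E\theta(\psi-1)^2\lesssim\eta_0\omega_*^2$. Now $1-\om^2$ is the variance of $\psi$ under the $\theta$-weighted law. It is at most $\E\theta(\psi-1)^2$, and conditioning on $(\theta,|\sigma|)$ shows that it is at least $2\eta_0\E\theta\omega^2$. Finally,
\[
I-\Gamma(t)=\bd\sqrt{1-\rho^2}\;\E\theta[\cosh(t\psi-t_0)-1],
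\]
and $\E\theta(t\psi-t_0)^2$ has minimum $t_0^2(1-\om^2)$, attained at $t=\om t_0$.
\end{proof}

\subsection{Ratio of misclassified nodes}

Let $G$ be a standard normal variable, with distribution function $\Phi$. The leading constant is expressed through
\[
\Psi(t,\beta)=\frac{\E\cosh\big(t\lfloor\beta G/t\rfloor+t/2\big)}{\cosh(t/2)}
\]
and
\[
\beta(\vartheta)^2=\vartheta\,\nu\,\frac{t_0^2\sqrt{1-\rho^2}}{\rho^2},\qquad
\nu=(1-\rho^2)\,\E(1-\omega|\sigma|)^2+\Delta .
\]

\begin{theorem}\label{thm:main}
Let $\hZ$ be the output of Algorithm~\ref{algo}, and fix $r>0$.

\smallskip\noindent
\textup{(a)} There are $c,C>0$, depending only on $r$, $c_0$ and the law of $\theta$, such that for every $\lambda>0$,
\[
\cR(\hZ)\le C\big(e^{-cJ}+e^{-cN}+n^{-r}\big).
\]
\textup{(b)} Suppose that $\pin/\pout$ is bounded and $J,N\to\infty$. Then
\[
e^{-(1+o(1))\mathcal E}-n^{-r}\le\cR(\hZ)\le e^{-(1-o(1))\mathcal E}+n^{-r},
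\]
where
\[
\mathcal E=\begin{cases}\min(\theta_{\min}I,\,N)&\text{if }\lambda\ll\ba,\\
\theta_{\min}I_\lambda&\text{if }N\gg J,\text{ for arbitrary }\lambda>0.\end{cases}
\]
\textup{(c)} Suppose in addition that $J\lesssim\log n$, that $\Delta$ is bounded, and that $\min(\rho,\lambda/\bd)\Delta\to0$. Suppose also that either $N\gg J$, or $\lambda\ll\ba$ and $\liminf N/(\theta_{\min}I)>1$. Then
\[
\cR(\hZ)=\big(\Psi(t_0,\beta(\theta_{\min}))+o(1)\big)\,\cR_* .
\]
\end{theorem}

Whenever \eqref{eq:old} is below one, we have $N\gtrsim n\eta\delta^2\gtrsim n/J\ge\log^3n$, and the bound in (a) becomes $C(e^{-cJ}+n^{-r})$. Part (a) also covers bounded degrees. In (b), letting $\lambda/\ba\to\infty$ gives $\omega\to1$, $\psi_0\to1$ and
\[
I_\lambda\sim\bd\Big(1-\sqrt{1-(1-2\eta_0)^2\rho^2}\Big).
\]
So enforcing the oracle's labels amounts to multiplying the contrast $\rho$ by $1-2\eta_0$. In (c), the two terms of $\nu$ describe the trade-off in $\lambda$. A larger weight damps the graph noise at labeled nodes, but it spreads the oracle's mistakes.

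\begin{proof}[Proof of Theorem~\ref{thm:main}]
We argue along a sequence of parameters with $J\to\infty$. This suffices for (a) as well. Indeed, the constant $c$ found below does not depend on the sequence, and since $\cR\le1$, a sequence violating (a) with $C\to\infty$ must have $J\to\infty$. By symmetry we consider node $n$. Conditioning on $s_n=0$ increases probabilities by a factor at most $1/c_0$. Let $M$ be an arbitrarily large constant. The proof has four steps.

(i) \emph{The oracle fixes the sign.} Let $h_i=(1-\omega_i|s_i|)Z_i$, where $\omega_i=\omega(\theta_i)$. Let $X^+$ minimize the cost of Algorithm~\ref{algo} on the half of the sphere where $h^TKx\ge0$. By Proposition~\ref{prop:sign},
\begin{equation}\label{eq:sign}
\pr(\hX\ne X^+)\le3e^{-cN}+e^{-MJ}+n^{-r-1},
\end{equation}
and $c$ can be replaced by $1-o(1)$ if $\lambda\ll\ba$.

(ii) \emph{Reduction to independent edges.} Let $\cF$ be generated by $\theta$, $Z$, $s$ and the graph on the first $n-1$ nodes. Put $a_j=A_{nj}$ and $p_j=\E(a_j\mid\cF)=\theta_n\theta_j\bp(1+\rho Z_nZ_j)$. Appendix~\ref{app:loo} constructs a vector $v$ from the first $n-1$ nodes alone, and its truncation $v^c$ at a large constant level. Let
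\begin{equation}\label{eq:Hc}
H^c=\sum_{j<n}\big(a_jv^c_j+p_j(v_j-v^c_j)\big).
\end{equation}
By Proposition~\ref{prop:red}, there is $\varepsilon_n\to0$ such that, given $s_n=0$ and outside an event of probability $e^{-MJ}+n^{-r-1}$,
\begin{equation}\label{eq:red}
X^+_n\text{ is a positive multiple of a number within }\varepsilon_n/\rho\text{ of }H^c .
\end{equation}
Moreover, on an event $\cG_{n-1}$ of probability at least $1-n^{-r-10}$, determined by the first $n-1$ nodes,
\begin{equation}\label{eq:v}
\|v-\bx\|^2\lesssim n/J,\qquad Z_n\sum_jp_jv_j=\theta_n\ba\big(\om+O(J^{-1/2})\big).
\end{equation}

(iii) \emph{The exponent.} Work on $\cG_{n-1}$. Let $t=x\rho$ with $x\in\mathbb R$ fixed, and $\chi(y)=e^{-y}-1+y$. Then
\[
\log\E\big(e^{-tZ_nH^c}\mid\cF\big)=-tZ_n\sum_jp_jv_j+\sum_jp_j\chi(tZ_nv_j^c)+O(\bp J).
\]
By \eqref{eq:v}, replacing $v^c$ by $\bx$ costs $O(\bp\rho^2\|v-\bx\|_1)=O(\sqrt J)$. By \eqref{eq:G1}, the resulting sum can be replaced by its expectation given $(\theta_n,Z_n)$ at a cost $o(J)$. This gives, uniformly on $\cG_{n-1}$,
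\begin{equation}\label{eq:mgf}
\log\E\big(e^{-tZ_nH^c}\mid\cF\big)=-\theta_n\Gamma(t)+o(J).
\end{equation}
Chernoff's bound at $t=c\rho$, Lemma~\ref{lem:mf}, \eqref{eq:sign} and \eqref{eq:red} now prove (a).

Let $\pin/\pout$ be bounded. The functions $x\mapsto-\Gamma(x\rho)/J$ vanish at zero with slope $-\om$. Their second derivatives are at least $\sqrt{1-\rho^2}$, and their second and third derivatives are locally bounded. So their subsequential limits are differentiable and strongly convex. Apply the G\"artner--Ellis theorem to $Z_nH^c/\ba$, with speed $J$, along subsequences of any sequence of outcomes in $\cG_{n-1}$. It yields, uniformly,
\[
\pr\big(Z_nH^c\le\pm2\varepsilon_n/\rho\mid\cF\big)=e^{-\theta_nI_\lambda+o(J)}.
\]
Average over $\theta_n$ and take $M>1$. The sign of $X_n^+$ is then wrong with probability $e^{-(1+o(1))\theta_{\min}I_\lambda}+O(n^{-r-1})$. With \eqref{eq:sign}, this proves (b) when $N\gg J$.

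If $\lambda\ll\ba$, then $I_\lambda\sim I$, and the upper bound follows in the same way. So does the lower bound when $N\ge(1+\epsilon)\theta_{\min}I$ for a fixed $\epsilon>0$. When $N<(1+\epsilon)\theta_{\min}I$, we use the first bound of Proposition~\ref{prop:lower} instead. Letting $\epsilon\to0$ finishes (b).

(iv) \emph{The constant.} Under the assumptions of (c), the exceptional probabilities in (i) and (ii) are $o(\cR_*)$ if $M$ and $r$ are large. Fix an outcome in $\cG_{n-1}$, with $\theta_n=\vartheta$ and $Z_n=1$; the case $Z_n=-1$ follows by changing all signs. Write $H^c=S+\Xi$ with $S=\sum_ja_jZ_j$, and put
\[
\Lambda=e^{-\vartheta I}\big(2\pi\vartheta n\sqrt{\pin\pout}\big)^{-1/2},\qquad
P_k=\pr\big(S=k,\ H^c\le\pm2\varepsilon_n/\rho\mid\cF\big).
\]
Lemma~\ref{lem:llt}(i)--(ii), with $\zeta=0$ for $k\le0$ and $\zeta=-2$ for $k>0$, gives $P_k\lesssim\Lambda e^{-t_0|k|}$. Hence $\sum_kP_k\lesssim R(\vartheta)$ on all of $\cG_{n-1}$.

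By Lemma~\ref{lem:fluct}, part (iii) of Lemma~\ref{lem:llt} applies on an event of probability $1-o(1)$ that is independent of $(\theta_n,Z_n)$. On this event, for bounded $t_0|k|$, the tilted law of $t_0\Xi$ given $S=k$ is asymptotically centered normal with variance $\beta(\vartheta)^2\asymp1$. Thus $P_k=\Lambda e^{t_0k}\big(\Phi(-t_0k/\beta(\vartheta))+o(1)\big)$. Summing over $k$ with Lemma~\ref{lem:psi}, we obtain
\[
\cR(\hZ)=\E\big[R(\theta)\Psi(t_0,\beta(\theta))\big]+o(\cR_*).
\]
Since $I\to\infty$, the law of $\theta$ weighted by $R(\theta)$ concentrates at $\theta_{\min}$. The continuity of $\Psi$ ends the proof.
\end{proof}

\begin{corollary}[Almost exact recovery]
For any sequence of weights $\lambda>0$, the risk of Algorithm~\ref{algo} tends to zero if and only if $J\to\infty$ and $n(\eta_1-\eta_0)^2/(\eta_1+\eta_0)\to\infty$. If this condition fails, no estimator has vanishing risk.
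\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(a) with Proposition~\ref{prop:lower}.
\end{proof}

\begin{corollary}[Comparison with the Bayes risk]
Let $\pin/\pout$ be bounded, $1\ll J\lesssim\log n$ and $N\to\infty$.
\begin{enumerate}
\item The Bayes risk is $e^{-(1+o(1))\min(\theta_{\min}I,N)}$. Algorithm~\ref{algo} attains this exponent whenever $\lambda\ll\ba$. If $N\gg J$, it does so if and only if $\eta_0\min(1,\lambda/\ba)^2\to0$.
\item If $\lambda\ll\sqrt{\bd}$, for instance $\lambda=1$, and $\liminf N/(\theta_{\min}I)>1$, then its risk is at most $\sqrt e+o(1)$ times the Bayes risk.
\item In the SBM ($\theta_i=1$) with $\rho\to0$, under the assumptions of Theorem~\ref{thm:main}\textup{(c)},
\[
\cR(\hZ)/\cR_*=\exp\Big(\tfrac12\big(1-\eta+\eta(1-\omega)^2+\Delta\big)\Big)+o(1).
\]
For $\lambda=1$ this ratio tends to $\sqrt e$.
\end{enumerate}
\end{corollary}

\begin{proof}
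The first claim follows from Theorem~\ref{thm:main}(b), Proposition~\ref{prop:lower} and Lemma~\ref{lem:mf}. In the second, $\Delta\lesssim\lambda^2/\bd\to0$. As $\theta_{\min}\le1$,
\[
\beta(\theta_{\min})^2\le\frac{t_0^2}{\sinh^2t_0\,\cosh t_0}+o(1)\le1+o(1).
\]
The last two claims now follow from Theorem~\ref{thm:main}(c), Proposition~\ref{prop:lower} and Lemma~\ref{lem:psi}.
\end{proof}

The value $\sqrt e$ agrees with a Gaussian analogy. The top eigenvector of a spiked Wigner matrix has squared overlap $1-1/J$ with the signal \cite{BGN}, and $\Phi(-\sqrt{J-1})/\Phi(-\sqrt J)\to\sqrt e$.

\appendix

\section{Concentration around the mean-field solution}\label{app:conc}

Unless stated otherwise, we work along a sequence with $J\to\infty$, and $n$ is large. Constants may depend on $r$, $c_0$ and the law of $\theta$, but not on $\lambda$. The terms $o(\cdot)$ are deterministic, and $o_P(\cdot)$ refers to convergence in probability. We use freely that $J\le\ba\le\bd\le n/\log^3n$ and $\ba=\sqrt{J\bd}$.

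In Appendices~\ref{app:conc} and~\ref{app:loo} we allow two extensions. First, the model may be restricted to its first $m$ nodes, where $n-\sqrt n\le m\le n$. The matrices $B$ and $K$ are then computed from the induced graph, while $\bd$, $\ba$, $\kappa_0$ and $\psi$ are unchanged. Second, the cost is
\[
F(x)=-x^TBx+\lambda x^T\cP x-2\iota\lambda s^Tx,\qquad\lambda\ge0,\quad\iota\in\{0,1\}.
\]
Algorithm~\ref{algo} has $\iota=1$. For $\iota=0$, we delete $\omega\sigma$ from \eqref{eq:mf} and $\delta$ from \eqref{eq:g}. The existence of a solution and the bounds on $g$, $\psi_0$ and $\om$ are unaffected. In all cases, $X^+$ minimizes $F$ on $\{x^TKx=V,\ h^TKx\ge0\}$.

Put $\cL(\gamma)=\gamma K+\lambda\cP-B$ and $\bg=g\rho$. We use the inner product $\ip xy=x^TKy/\bd$, its norm $\nk x$, and the dual norm $\ns x^2=\bd\,x^TK^{-1}x$. Then $\ns x\lesssim\|x\|\lesssim\nk x$ and $\ns{Kx}=\bd\nk x$.

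\begin{lemma}\label{lem:good}
There is an event $\cG_m$, invariant under permutations of the nodes and of probability at least $1-n^{-r-10}$, on which the following hold. For all $f$ bounded by one and $1$-Lipschitz in $\theta$,
\begin{equation}\label{eq:G1}
\Big|\sum_{i\le m}f(\theta_i,Z_i,\sigma_i)-n\E f\Big|\lesssim\sqrt{n\log n}.
\end{equation}
Next, $\max_i\kappa_i=o(n)$, $|d^TZ|+|d^T\mathbf 1-n\bd|\lesssim\bd\sqrt{n\log n}$, and
\begin{equation}\label{eq:G2}
\ns{d-\bd\theta}+\ns{\kappa-\bd\theta}\lesssim\sqrt{n\bd}.
\end{equation}
Finally, for all $x$,
\begin{equation}\label{eq:G3}
\ns{Bx-(\ba/n)uu^Tx}\lesssim\sqrt{\bd}\,\nk x .
\end{equation}
In particular $\ns{Bx}\lesssim\ba\nk x$, and $\sum_i(\kappa_i/\bd)f(\theta_i,Z_i,\sigma_i)=n\E f+O(n/\sqrt{\bd})$ for $f$ as above.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:G1} follows from the Dvoretzky--Kiefer--Wolfowitz inequality and integration by parts. The bounds on $\max_i\kappa_i$, $d^TZ$ and $d^T\mathbf 1$ then follow from Bernstein's inequality given $(\theta,Z)$.

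We use \cite[Theorem 2.6]{LLV}, which states the following. Let $D$ be an $m\times m$ matrix with independent Bernoulli entries, let $d_*=m\max_{ij}\E D_{ij}$, and let $r'\ge1$. With probability at least $1-3m^{-r'}$, the positions split into three classes. On the first, $D-\E D$ has spectral norm $O(r'^{3/2}\sqrt{d_*})$. The second meets at most $m/d_*$ columns and contains at most $32r'$ ones per row. The third has the same properties with rows and columns exchanged.

Apply this to the upper triangle of $A$, given $(\theta,Z)$; here $d_*\asymp\bd$. The restriction $D_2$ to the second class satisfies $\|D_2x\|^2\le32r'\sum_jd_jx_j^2\lesssim\bd\nk x^2$. The restriction of $\E D$ has Frobenius norm at most $\sqrt{d_*}$. The third class is handled by transposition. Hence $W=A-\bp(\theta\theta^T+\rho uu^T)$ satisfies
\[
|y^TWx|\lesssim\sqrt{\bd}\,\nk x\nk y\qquad\text{for all }x,y.
\]
Since $V\le d^T\mathbf 1+n\kappa_0$, we have $\nk{\mathbf 1}\lesssim\sqrt n$. Taking $x=\mathbf 1$ gives \eqref{eq:G2} for $d$, and $|\kappa_i-\bd\theta_i|\le|d_i-\bd\theta_i|$ gives it for $\kappa$. Substituting $d=\bd\theta+(d-\bd\theta)$ shows that $\bp\theta\theta^T-dd^T/(d^T\mathbf 1)$ obeys the same bound as $W$. This proves \eqref{eq:G3}.
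\end{proof}

The matrix $\cL(\bg)$ may be nearly singular, but only in the direction $h$, which is transverse to the sphere.

\begin{lemma}\label{lem:coer}
On $\cG_m$ we have $\ip{\bx}h\asymp\ip Zh\asymp n$, and for all $e$,
\begin{align}
e^T\cL(\bg)e&\ge c\ba\min_{b\in\mathbb R}\nk{e-bh}^2-C\sqrt{\bd}\,\nk e^2,\label{eq:coer1}\\
e^T\cL(\bg)e&\ge c\ba\nk e^2-C\ba\ip e{\bx}^2/n.\label{eq:coer2}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:good}, since $\E\theta\psi(1-\omega|\sigma|)\ge c_0$ and $\E\theta(1-\omega|\sigma|)\ge c_0$.

Let $\tilde u=u+(\kappa/\bd-\theta)\odot h$. Then $(\bg K+\lambda\cP)h=g\ba\tilde u$. By \eqref{eq:G2}, inequality \eqref{eq:G3} also holds with $\tilde u$ in place of $u$. Moreover $\tilde u^Th/n=1-\eta\E\theta\omega+O(\bd^{-1/2})$, which is at most $g+O(\bd^{-1/2})$ by \eqref{eq:g}. Write $e=bh+e'$ with $\tilde u^Te'=0$, so that $|b|\lesssim\nk e/\sqrt n$. Then
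\[
e^T\cL(\bg)e=\ba b^2(\tilde u^Th)\big(g-\tilde u^Th/n\big)+e'^T(\bg K+\lambda\cP)e'+O(\sqrt{\bd}\,\nk e^2).
\]
The middle term is at least $g\ba\nk{e'}^2$, which gives \eqref{eq:coer1}. Taking the inner product of $e=bh+e'$ with $\bx$ gives $\nk e\lesssim\nk{e'}+|\ip e{\bx}|/\sqrt n$. As $\sqrt{\bd}\ll\ba$, \eqref{eq:coer2} follows.
\end{proof}

\begin{lemma}[Localization and stability]\label{lem:stab}
On $\cG_m$, the minimizer $x=X^+$ is unique. It satisfies $\cL(\gamma)x=\iota\lambda s$ for some $\gamma$, and
\[
\nk{x-\bx}\lesssim\sqrt{n/J},\qquad|\gamma-\bg|\lesssim\bd^{-1/2}=o(\rho).
\]
If $\nk{x'-\bx}=o(\sqrt n)$ and $\gamma'=\bg+o(\rho)$, then
\begin{equation}\label{eq:stab}
\nk{x'-x}\lesssim\frac{\ns{\cL(\gamma')x'-\iota\lambda s}}{\ba}+\frac{|x'^TKx'-V|}{\bd\sqrt n}.
\end{equation}
If a minimizer $y$ of $F$ on the whole sphere differs from $X^+$, then $\ip yh\le-cn$, and some $e\neq0$ satisfies $e^T\cL(\bg)e\le o(\ba)\nk e^2$.
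\end{lemma}

\begin{proof}
By \eqref{eq:mf},
\begin{equation}\label{eq:res}
\cL(\bg)\bx-\iota\lambda s=\ba\om u+\bg(\kappa-\bd\theta)\odot\bx-B\bx .
\end{equation}
By Lemma~\ref{lem:good}, this has dual norm $O(\sqrt{n\bd})$. Multiply the unlabeled coordinates of $\bx$ by a factor $1+O(\bd^{-1/2})$ to get a point $x^*$ of the half-sphere. Its residual $\cL(\bg)x^*-\iota\lambda s$ obeys the same bound.

Let $y$ be on the sphere with $F(y)\le F(x^*)$, and let $e=y-x^*$. Expanding $F(y)+\bg y^TKy$ around $x^*$ gives
\begin{equation}\label{eq:basic}
e^T\cL(\bg)e\le C\sqrt{n\bd}\,\nk e=o(\ba n).
\end{equation}
By \eqref{eq:coer1}, $\nk{e-bh}=o(\sqrt n)$ for some $b$. The constraint then yields $b\,(2\ip{\bx}h+b\nk h^2)=o(n)$. So either $\nk e=o(\sqrt n)$, or $\nk e\asymp\sqrt n$ and $\ip yh=-\ip{\bx}h+o(n)$.

The point $x=X^+$ is in the first case, and is thus a stationary point on the sphere. Since $\ip e{x+x^*}=0$, we have $\ip e{\bx}=o(\sqrt n)\nk e$. Now \eqref{eq:coer2} and \eqref{eq:basic} give $\nk e\lesssim\sqrt{n/J}$. To bound $\gamma-\bg$, multiply the identity
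\[
(\gamma-\bg)Kx=-(\cL(\bg)x^*-\iota\lambda s)-\cL(\bg)e
\]
by $(Z-\cP Z)^T$. This removes the term $\lambda\cP e$, and $\ip{Z-\cP Z}x\asymp n$.

For \eqref{eq:stab}, call its two terms $R_1$ and $R_2$. Put $e=x'-x$ and $q=x'^TKx'-V$, and let $(\tilde x,\tilde\gamma)$ be the midpoint of $(x,\gamma)$ and $(x',\gamma')$. Then
\[
\cL(\gamma')x'-\iota\lambda s=\cL(\tilde\gamma)e+(\gamma'-\gamma)K\tilde x,\qquad e^TK\tilde x=q/2 .
\]
Multiplying by $(Z-\cP Z)^T$ gives $|\gamma'-\gamma|\bd\sqrt n\lesssim\ba(R_1+\nk e)$. Multiplying by $e^T$ and using \eqref{eq:coer2} gives
\[
\nk e^2\lesssim R_1\nk e+(R_1+\nk e)R_2+R_2^2 .
\]
This proves \eqref{eq:stab}, and hence uniqueness. A global minimizer other than $X^+$ must therefore be in the second case above, which gives the last claim.
\end{proof}

\section{Removing one node}\label{app:loo}

Let $x$ be the vector $X^+$ on $m$ nodes, with multiplier $\gamma$, and let $y$ be the vector $X^+$ on $m-1$ nodes. Primes refer to the smaller model. Write $a_j=A_{mj}$ and $k=\kappa_m$, and define $\cF$ and $p_j$ as in the proof of Theorem~\ref{thm:main}, with $m$ in place of $n$. Let $\av(x)=d^Tx/(d^T\mathbf 1)$, so that $Bx=Ax-\av(x)d$. Set
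\[
k_j=\max(d_j'+1,\kappa_0)-\kappa_j'\in[0,1],\qquad c_j=\frac{\bg k_j}{\bg\kappa_j'+\lambda|s_j|},\qquad v_j=(1-c_j)y_j-\av'(y).
\]
The factor $1-c_j$ accounts for the change of $\kappa_j$ when $j$ is a neighbor of $m$.

On $\cG_{m-1}$, Lemmas~\ref{lem:good} and~\ref{lem:stab} give $|\av'(y)|\lesssim J^{-1/2}$ and $\|v-\bx\|^2\lesssim n/J$. Since $d'$ is orthogonal to $y-\av'(y)\mathbf 1$,
\[
\theta^Tv=(\theta-d'/\bd)^T\big(y-\av'(y)\mathbf 1\big)-\sum_j\theta_jc_jy_j=O(n/\sqrt{\bd}).
\]
Also $u^Tv=n(\om+O(J^{-1/2}))$. This proves \eqref{eq:v}.

\begin{lemma}\label{lem:cav}
On $\cG_m\cap\cG_{m-1}$,
\[
|(Bx)_m-a^Tv|\le C\,\frac{k|x_m|}{\sqrt{\bd}}+o(1)\,\frac{k+\sqrt k\,\|a\odot y\|}{\ba}.
\]
\end{lemma}

\begin{proof}
We turn $x$ into an approximate solution of the smaller problem, whose norms we use. Let $x^\circ$ be the restriction of $x$ to the first $m-1$ nodes, and let $Q=\sqrt k+\|a\odot x^\circ\|$. Note that $Q\lesssim\sqrt k+\|x-\bx\|=o(\sqrt n)$. Define
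\[
w=x^\circ+f,\qquad f_j=\frac{a_j\gamma k_jx_j}{\gamma\kappa_j'+\lambda|s_j|}=(1+o(1))\,a_jc_jx_j .
\]
Then $(\gamma\kappa'_j+\lambda|s_j|)w_j=(\gamma\kappa_j+\lambda|s_j|)x_j$. Also $|f_j|\le a_j|x_j|/\kappa_j'$, so $\nk f\lesssim Q/\bd$ and $\|f\|_1\lesssim\sqrt kQ/\bd$. The equation for $x$ gives
\[
\cL'(\gamma)w-\iota\lambda s=\big(x_m-\av(x)\big)a-\big(\av(x)-\av'(x^\circ)\big)d'-B'f .
\]
Here $\av(x)=o(1)$, and
\begin{equation}\label{eq:av}
|\av(x)-\av'(x^\circ)|=\frac{|a^Tx^\circ+d_mx_m-2d_m\av(x)|}{d'^T\mathbf 1}\lesssim\frac{\sqrt kQ+k|x_m|}{n\bd}.
\end{equation}
By \eqref{eq:G3}, $\ns{B'f}\lesssim\sqrt{\bd}\,\nk f+\ba\|f\|_1/\sqrt n=o(Q)$. As $\ns{d'}\lesssim\bd\sqrt n$ and $k=o(n)$, the residual has dual norm at most $C\sqrt k|x_m|+o(Q)$.

Next, $|w^TK'w-V'|\lesssim Q^2+kx_m^2$, and $kx_m^2\le V\lesssim n\bd$. Hence \eqref{eq:stab} gives
\[
\nk{w-y}\lesssim E:=\sqrt{k/\bd}\,|x_m|+o(Q/\ba),
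\]
where we may enlarge the $o(\cdot)$ term below. It follows that $\nk{x^\circ-y}\lesssim E+Q/\bd$. For a neighbor $j$ of $m$,
\[
x_j-(1-c_j)y_j=(w_j-y_j)-c_j(x_j-y_j)+o(c_j)x_j ,
\]
and $c_j\lesssim1/\bd$. So these differences have Euclidean norm $O(E)$ over the neighbors. Finally,
\[
(Bx)_m-a^Tv=\sum_ja_j\big(x_j-(1-c_j)y_j\big)-d_m\big(\av(x)-\av'(y)\big).
\]
This is $O(\sqrt kE)$, by \eqref{eq:av} and $|\av'(x^\circ-y)|\lesssim\nk{x^\circ-y}/\sqrt n$. Since $Q\lesssim\sqrt k+\|a\odot y\|+E$, we may replace $Q$ by $\sqrt k+\|a\odot y\|$ in $E$.
\end{proof}

The next lemma adapts the truncation idea of \cite{Zhang}. We will also use that, by Chernoff's bound, $\E(k/\bd-L)_+^2\le e^{-M\bd}\le e^{-MJ}$ if $L$ is large in terms of $M$.

\begin{lemma}\label{lem:tail}
For every $M$, every large enough constant $T$, and $m\in\{n-1,n\}$,
\[
\E\Big[1_{\cG_m}\big(|(Bx)_m|/\ba-T\big)_+^2\ \Big|\ |s_m|\Big]\le e^{-MJ}+n^{-r-4}.
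\]
\end{lemma}

\begin{proof}
For each admissible $m$, let $b_m$ be the unconditional expectation. The variable inside is $O(n^2)$. The stationarity equation gives
\begin{equation}\label{eq:xm}
|x_m|\le1+|(Bx)_m|/(\gamma k)\le1+C_1|(Bx)_m|/\ba .
\end{equation}
Put $T_1=1+C_1T$ and $l_j=(|y_j|-T_1)_+$. By \eqref{eq:xm} in the smaller model and by symmetry,
\begin{equation}\label{eq:l}
\E\,1_{\cG_{m-1}}\|l\|^2/n\lesssim b_{m-1}.
\end{equation}
Let $v^c$ be $v$ clipped to $[-T_1-1,T_1+1]$, so that $|v_j-v_j^c|\le l_j$. Write
\[
a^Tv=\sum_jp_jv_j+U+U',\qquad U=\sum_j(a_j-p_j)v_j^c,\qquad U'=\sum_j(a_j-p_j)(v_j-v_j^c).
\]
Insert the first inequality of \eqref{eq:xm} in Lemma~\ref{lem:cav}, and use $\gamma\sqrt{\bd}\to\infty$ and \eqref{eq:v}. For large $T$, on $\cG_m\cap\cG_{m-1}$,
\[
\Big(\frac{|(Bx)_m|}{\ba}-T\Big)_+\lesssim\Big(\frac{|U|}{\ba}-cT\Big)_++\Big(\frac k{\bd}-cT\Big)_++\frac{|U'|}{\ba}+\frac{\sqrt k\,\|a\odot l\|}{\ba^2},
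\]
with constants independent of $T$. The right side is independent of $|s_m|$.

Given $\cF$, its last two terms have second moment $O(\|l\|^2/(nJ))$. By \eqref{eq:v}, only $O(n/J)$ coordinates have $|v_j|>\psi_0+1$. Therefore
\[
\log\E(e^{\pm\rho U}\mid\cF)\le\sum_jp_j\big(e^{\pm\rho v_j^c}-1\mp\rho v_j^c\big)\le CJ+C_T ,
\]
where $C$ does not depend on $T$. So $\pr(|U|>t\ba\mid\cF)\le2e^{C_T-(t-C)J}$. For $T$ large we obtain
\[
b_m\le(C/J)\,b_{m-1}+e^{-2MJ}+Cn^2\,\pr(\cG_{m-1}^c),
\]
and the same bound holds for the conditional expectation. Iterating from $m=n-\lfloor\sqrt n\rfloor$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:red}
Let $m=n$. For every $M$ and every large enough $T$, statement \eqref{eq:red} holds, given $s_n=0$, outside an event of probability $e^{-MJ}+n^{-r-1}$.
\end{proposition}

\begin{proof}
We have $H^c=a^Tv-U'$. Discard the complement of $\cG_n\cap\cG_{n-1}$ and the events
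\[
\{k>L\bd\},\qquad\{\|a\odot l\|^2>\bd\},\qquad\{|U'|>1/(\rho\sqrt J)\}.
\]
By \eqref{eq:l} and Markov's inequality, the last two have probability $O(J^2b_{n-1})$ on $\cG_{n-1}$. For large $L$, Lemma~\ref{lem:tail} with $2M$ in place of $M$ gives the required total. On the remaining event, Lemma~\ref{lem:cav} and $(Bx)_n=\gamma kx_n$ yield
\[
\big(\gamma+O(\bd^{-1/2})\big)\,k\,x_n=H^c+o(1/\rho),
\]
and the coefficient of $x_n$ is positive.
\end{proof}

\section{The sign chosen by the oracle}

\begin{proposition}\label{prop:sign}
For every $M$, inequality \eqref{eq:sign} holds for large $n$, with $c$ depending only on $c_0$ and $\theta_{\max}$. If $\lambda\ll\ba$, it holds with $c=1-o(1)$.
\end{proposition}

\begin{proof}
Let $\phi$ be the vector $X^+$ for $\iota=0$, and let $\phi^0$ be the one for $\lambda=0$. Call their multipliers $\gamma_1\asymp\rho$ and $\gamma_0\sim\rho$. Their costs are even, so they are global minimizers. Thus $\cL(\gamma_1)\succeq0$, $\cL(\gamma_1)\phi=0$ and $B\phi^0=\gamma_0K\phi^0$. The vector $\phi$ depends on the oracle only through $\ell$, and $\phi^0$ does not depend on it. The symbols $\bx$, $h$ and $\bg$ refer to $\iota=1$. All deterministic estimates are on $\cG_n$.

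(i) \emph{If $s^T\phi>0$, then $\hX=X^+$.} Let $\gamma$ be the multiplier of $\hX$. For $x$ on the sphere, $F(x)-F(\hX)=(x-\hX)^T\cL(\gamma)(x-\hX)$. Hence $\cL(\gamma)\succeq0$, that is, $\gamma\ge\gamma_1$. As
\[
(\gamma-\gamma_1)\,\phi^TK\hX=\lambda s^T\phi>0,
\]
we get $\ip\phi{\hX}>0$.

Suppose $\hX\ne X^+$. The last claim of Lemma~\ref{lem:stab} gives $\ip{\hX}h\le-cn$ and, since $\cL(\bg)\succeq(\bg-\gamma_1)K$, also $\bg-\gamma_1\le o(\rho)$. Then $\phi^T\cL(\bg)\phi\le o(\ba n)$, so $\nk{\phi-bh}=o(\sqrt n)$ for some $b$, by \eqref{eq:coer1}. Since $\ip\phi Z$ and $\ip hZ$ are positive and of order $n$, we have $b\ge c$. Hence $\ip\phi{\hX}<0$, a contradiction.

(ii) \emph{The labeled coordinates of $\phi$.} Write $\phi=b\phi^0+w$ with $\ip w{\phi^0}=0$. By Lemma~\ref{lem:stab}, $c\le b\le1$. Since $\nk{\phi^0-Z}\lesssim\sqrt{n/J}$, \eqref{eq:G2} and \eqref{eq:G3} give $\ns{Bw}\lesssim\sqrt{\bd}\,\nk w$.

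The vector $\phi$ minimizes $x^T\cL(\gamma_0)x$ on the sphere. Its value is at least $w^T(\gamma_0K-B)w\ge c\ba\nk w^2$. The competitor $\phi^0-\cP\phi^0$ has norm of order $\sqrt n$ and value $O(\ba\nk{\cP\phi^0}^2)$. Therefore $\nk w\lesssim\nk{\cP\phi^0}$.

For $i\in\ell$, the equation $(\gamma_1\kappa_i+\lambda)\phi_i=(B\phi)_i$ gives
\[
W_i:=\frac{\gamma_1\bd+\lambda}{b\gamma_0\bd}\,Z_i\phi_i
=\Omega(\kappa_i/\bd)\Big(Z_i\phi_i^0+\frac{Z_i(Bw)_i}{b\gamma_0\kappa_i}\Big),\qquad
\Omega(t)=\frac{t(\gamma_1\bd+\lambda)}{\gamma_1\bd t+\lambda},
\]
and $|W_i|\lesssim|(B\phi)_i|/\ba$. Put $\bar W_i=\Omega(\min(\kappa_i/\bd,2\theta_{\max}))$. Then $\bar W_i\in[c_0,2\theta_{\max}]$, and $\bar W_i=1+o(1)$ if $\lambda\ll\ba$. The bounds on $w$ imply
\[
\sum_{i\in\ell}\min\{1,(W_i-\bar W_i)^2\}\lesssim\sum_{i\in\ell}D_i,\qquad
D_i=\frac{\kappa_i}{\bd}\Big((\phi_i^0-Z_i)^2+\frac1J\Big)+1(\kappa_i>2\theta_{\max}\bd).
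\]
The $D_i$ are independent of $\ell$. They satisfy $\sum_{i\le n}D_i\lesssim n/J$ and $D_i\lesssim(B\phi^0)_i^2/\ba^2+\kappa_i/\bd$. For any constant $L$,
\[
\sum_{i\in\ell}(W_i-\bar W_i)^2\le C_L\sum_{i\in\ell}\min(D_i,L)+C_L\sum_{i\in\ell}\big[(D_i-L)_++(|W_i|-L)_+^2\big].
\]
Let $\epsilon=(\log J)^{-1/2}$. Condition on $(A,\theta,Z)$ such that $\sum_iD_i\lesssim n/J$. By Chernoff's bound, the first sum on the right exceeds $\epsilon\eta n$ with probability at most $(C/(\epsilon J))^{\epsilon\eta n/L}\le e^{-N}$, because $N\lesssim\eta n$. For large $L$, Lemma~\ref{lem:tail}, applied to $\phi$ and $\phi^0$, bounds the expectation of the second sum on $\cG_n$ by $C\eta n(e^{-2MJ}+n^{-r-4})$. Consequently, with probability at least $1-e^{-N}-e^{-MJ}-n^{-r-2}$,
\begin{equation}\label{eq:W}
\sum_{i\in\ell}(W_i-\bar W_i)^2=o(\eta n).
\end{equation}

(iii) \emph{A weighted majority.} On $\cG_n$, $s^T\phi$ has the sign of $\sum_{i\in\ell}\sigma_iW_i$. Given $(A,\theta,Z,\ell)$, the $W_i$ are fixed, and the $\sigma_i$, $i\in\ell$, are independent signs of mean $\delta/\eta$. We have $|\ell|\ge\eta n/2$ except with probability $e^{-\eta n/8}$. Then \eqref{eq:W} gives $\sum W_i\ge c|\ell|$ and $\sum W_i^2\le C|\ell|$. Hoeffding's inequality bounds $\pr(\sum\sigma_iW_i\le0)$ by $e^{-c|\ell|\delta^2/\eta^2}\le e^{-c'N}$. This proves \eqref{eq:sign}.

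If $\lambda\ll\ba$, then \eqref{eq:W} gives $\sum(W_i-1)^2=o(\eta n+|\ell|)$. Let $t_1=\frac12\log(\eta_1/\eta_0)\in(0,\infty]$. Passing to subsequences, $t_1$ is bounded or tends to infinity. In the first case $t_1^2\eta n\asymp N$, and
\[
\E e^{-t_1\sigma_iW_i}=\frac{2\sqrt{\eta_0\eta_1}}{\eta}\cosh\big(t_1(W_i-1)\big)\le\frac{2\sqrt{\eta_0\eta_1}}{\eta}\,e^{t_1^2(W_i-1)^2/2}.
\]
Multiplying over $i\in\ell$ and averaging over $|\ell|$ gives the bound $(1-\eta+2\sqrt{\eta_0\eta_1})^ne^{o(N)}=e^{-(1-o(1))N}$. In the second case $\eta n\asymp N$, and for $0\le t\le t_1$,
\[
\E e^{-t\sigma_iW_i}\le2e^{-t+t|W_i-1|}\le4e^{-t+t^2(W_i-1)^2/2}.
\]
Letting $t\to\infty$ slowly gives the bound $(1-\eta+o(\eta))^ne^{o(N)}\le e^{-(1-o(1))N}$.
\end{proof}

\section{Lemmas for the leading constant}

In this section $\pin/\pout$ is bounded and $1\ll J\lesssim\log n$. Hence $\bp J\to0$ and $\ba\sqrt{\log n/n}\to0$. Constants may now also depend on the bounds assumed in Theorem~\ref{thm:main}(c).

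\subsection{Fluctuations around the mean-field solution}

\begin{lemma}\label{lem:fluct}
Under the assumptions of Theorem~\ref{thm:main}\textup{(c)}, let $\xi=v-Z\in\mathbb R^{n-1}$. On $\cG_{n-1}$,
\begin{equation}\label{eq:xi1}
\|\xi\|^2\lesssim n/J,\qquad|\theta^T\xi|\lesssim n/\ba .
\end{equation}
Moreover, the following quantities tend to zero in probability:
\begin{equation}\label{eq:xi2}
\begin{gathered}
\frac{\ba}n\,\theta^T\xi,\qquad\frac{\sqrt J}n\,u^T\xi,\qquad\frac Jn\sum_j\theta_j\xi_j^2-\nu,\\
\frac Jn\sum_j\xi_j^2\big[\min(1,\rho|\xi_j|)+1(|\xi_j|>2\psi_0+2)\big].
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We work in the model with $n-1$ nodes and drop the primes. Since $\Delta$ is bounded, $\E\theta(\psi-1)^2=2(1-\om)=(\Delta+o(1))/J$. In particular $\om$, $\psi_0$ and $g$ tend to one. For a bounded vector $f$, \eqref{eq:G2} gives $\nk f^2\lesssim\|f\|^2+\sqrt{n/\bd}\,\nk f$. With \eqref{eq:G1} and Lemma~\ref{lem:stab}, this yields $\nk{\bx-Z}+\nk{y-Z}\lesssim\sqrt{n/J}$. Both bounds in \eqref{eq:xi1} follow, the second from the identity
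\begin{equation}\label{eq:mean}
\theta^T\xi=(\theta-d/\bd)^T\big(y-Z-\av(y)\mathbf 1\big)-d^TZ/\bd-\sum_j\theta_jc_jy_j .
\end{equation}

Now condition on $(\theta,Z,s)$ satisfying \eqref{eq:G1}, and set
\[
X_j=\frac{d_j-\bd\theta_j}{\sqrt{\bd}},\qquad
Y_j=\frac1{\sqrt{\bd}}\sum_iA_{ji}(Z_i-\rho Z_j),\qquad
e_j=\frac{(1-\omega_j|s_j|)\,Y_j}{\theta_j\sqrt J}.
\]
All moments of $X_j$ and $Y_j$ are bounded. From $(1+\rho Z_iZ_j)(Z_i-\rho Z_j)=(1-\rho^2)Z_i$, we find that $\E X_j$, $\E Y_j$ and $\E X_jY_j$ are $o(1)$, and that $\E Y_j^2=\theta_j(1-\rho^2)+o(1)$.

The pairs $(X_j,Y_j)$ at two different nodes share a single edge. Removing it makes them independent and changes them by $o(1)$. So Chebyshev's inequality gives a law of large numbers for averages of $X_j$, $Y_j$, $X_jY_j$ and $Y_j^2$ with any fixed weights of bounded mean square. With $\hat\xi=\bx-Z+e$, we obtain
\begin{equation}\label{eq:lln}
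u^Te,\ u^T\hat\xi,\ \theta^T\hat\xi,\ X^T\hat\xi=o_P(n/\sqrt J),\qquad\frac Jn\sum_j\theta_j\hat\xi_j^2=\nu+o_P(1).
\end{equation}
Also $\E\nk e^2\lesssim n/J$.

We apply \eqref{eq:stab} to $x'=\bx+e$ and $\gamma'=\bg$. We have $BZ=\rho\,d\odot Z+\sqrt{\bd}\,Y-\av(Z)d$. Both $\av(Z)d$ and $B(\bx-\om Z)$ have dual norm $o(\sqrt{n\bd})$, by Lemma~\ref{lem:good}. Likewise $\ns{Be}=o_P(\sqrt{n\bd})$, by \eqref{eq:lln}. Up to these terms, \eqref{eq:res} shows that the $j$th coordinate of $\cL(\bg)x'-\lambda s$ is
\[
\bg(\kappa_j-d_j)\bx_j+\rho\sqrt{\bd}\,X_j(g\bx_j-\om Z_j)+\sqrt{\bd}\,Y_j\big(g-\om+O(|\kappa_j/\bd-\theta_j|)\big).
\]
Since $\pr(d_j<\kappa_0)\le e^{-c\bd}$, the second moments of these expressions sum to $o(n\bd)$. For the constraint,
\[
x'^TKx'-V=\sum_j\kappa_j(\bx_j^2-1)+2\bx^TKe+e^TKe=o_P(n\bd/\sqrt J),
\]
by \eqref{eq:G1}, \eqref{eq:G2}, \eqref{eq:lln} and $\nk{\bx-Z}\lesssim\sqrt{n/J}$. Hence
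\[
\nk{y-Z-\hat\xi}=o_P(\sqrt{n/J}).
\]
It follows that $\av(y)=o_P(J^{-1/2})$ and $\|\xi-\hat\xi\|=o_P(\sqrt{n/J})$. With \eqref{eq:lln}, this settles the second and third quantities in \eqref{eq:xi2}.

For the first, use \eqref{eq:mean}. Its first term is $-X^T\hat\xi/\sqrt{\bd}+o_P(n/\ba)=o_P(n/\ba)$. Its second is $O(\sqrt{n\log n})=o(n/\ba)$. In the third, $\bd\theta_jc_j$ is bounded and equals $1-\omega_j|s_j|+o_P(1)$. That sum is thus $\bd^{-1}(\sum_jh_j+o_P(n))=o_P(n/\ba)$.

For the fourth, split $\xi$ into $\bx-Z$, $e$ and a remainder of squared norm $o_P(n/J)$. We have $\E|e_j|^3\lesssim J^{-3/2}$. By Lemma~\ref{lem:mf},
\[
\frac Jn\sum_j\rho|\bx_j-Z_j|^3\lesssim\min(\rho,\lambda/\bd)\,\Delta+o(1)\to0 .
\]
This handles the term with $\min(1,\rho|\xi_j|)$. Finally, if $|\xi_j|>2\psi_0+2$, then $|v_j-\bx_j|\ge\max(1,|\xi_j|/2)$. So the last term involves only $e$ and the remainder, and it vanishes by the same bounds.
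\end{proof}

\subsection{A local limit theorem}

Fix data on $n-1$ nodes satisfying \eqref{eq:G1}, and fix $\theta_n=\vartheta$ and $Z_n=1$. Let $v=Z+\xi$ satisfy \eqref{eq:xi1}. Let $v^c$ be its clipping, with $T_1\ge2\psi_0+2$. Put $S=\sum_ja_jZ_j$ and $\Xi=H^c-S$, with $H^c$ as in \eqref{eq:Hc}, and let $\mu=\vartheta n\sqrt{\pin\pout}\asymp\bd$. Let $\Q$ be the law of $a$ tilted by $e^{-t_0S}$.

\begin{lemma}\label{lem:llt}
\textup{(i)} Uniformly in $a$, we have $\pr(a)=(1+o(1))\,e^{-\vartheta I+t_0S}\,\Q(a)$.

\noindent\textup{(ii)} For each fixed $\zeta\in\mathbb C$, we have $\sup_k\big|\E_\Q[e^{\zeta t_0\Xi};S=k]\big|\lesssim\mu^{-1/2}$.

\noindent\textup{(iii)} If the quantities \eqref{eq:xi2} tend to zero, then, uniformly for $k=O(1/\rho)$,
\[
\sqrt{2\pi\mu}\;\E_\Q[e^{\zeta t_0\Xi};S=k]=e^{\zeta^2\beta(\vartheta)^2/2}+o(1).
\]
For $\zeta=0$, no hypothesis on $\xi$ is needed.
\end{lemma}

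\begin{proof}
We have $p_je^{-t_0Z_j}=\vartheta\theta_j\sqrt{\pin\pout}$. Under $\Q$, the $a_j$ are therefore independent, with means
\begin{equation}\label{eq:pi}
\pi_j=\vartheta\theta_j\sqrt{\pin\pout}\,(1+O(\bp\rho)).
\end{equation}
By \eqref{eq:G1}, $\log\E e^{-t_0S}=\sum_j(p_je^{-t_0Z_j}-p_j)+O(\bp J)=-\vartheta I+o(1)$. This is (i).

Let $\xi^c=v^c-Z$. This vector is bounded, $|\xi_j^c|\le|\xi_j|$, and $|\xi_j-\xi_j^c|\le\xi_j^2\,1(|\xi_j|>T_1)$. As $|p_j-\pi_j|\lesssim\bp\rho$,
\[
t_0\E_\Q\Xi=t_0\vartheta\sqrt{\pin\pout}\;\theta^T\xi+O(\bp\sqrt J)+O(J\|\xi-\xi^c\|_1/n).
\]
This is $O(1)$ in case (ii) and $o(1)$ in case (iii).

For $|x|\le\pi$, put $w_j=\pi_j(e^{\zeta t_0\xi_j^c+\mathrm ixZ_j}-1)$. Then $\sum|w_j|^2\lesssim\bp(1+\mu x^2)$, and
\[
\E_\Q e^{\zeta t_0\Xi+\mathrm ixS}=e^{\zeta t_0\sum_jp_j(\xi_j-\xi_j^c)}\prod_j(1+w_j).
\]
The exponent in the first factor, added to $\sum_jw_j$, equals
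\begin{multline*}
\sum_j\pi_j(e^{\mathrm ixZ_j}-1)+\zeta t_0\E_\Q\Xi+\sum_j\pi_j\big(e^{\zeta t_0\xi_j^c}-1-\zeta t_0\xi_j^c\big)\\
+\sum_j\pi_j(e^{\mathrm ixZ_j}-1)(e^{\zeta t_0\xi_j^c}-1).
\end{multline*}
The first term has real part at most $-c\mu x^2$. The next two are $O(1)$, and the last is $O(\sqrt\mu|x|)$. Since $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$, the transform is bounded by $Ce^{-c\mu x^2}$. Fourier inversion gives (ii).

For (iii), let $x=x_0/\sqrt\mu$ with $x_0$ fixed. The first term tends to $-x_0^2/2$, because $\sum\pi_j\sim\mu$ and $\sum\pi_jZ_j=o(\sqrt\mu)$. The second tends to zero. The third is $\zeta^2\beta(\vartheta)^2/2+o(1)$, by the last two conditions in \eqref{eq:xi2}. The fourth is $O(\sqrt J|u^T\xi|/n)+o(1)=o(1)$. Since $k/\sqrt\mu=O(J^{-1/2})$, dominated convergence in the inversion formula proves (iii).
\end{proof}

\begin{lemma}\label{lem:psi}
For $t,\beta>0$,
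\[
\sum_{k\in\mathbb Z}e^{tk}\Phi(-tk/\beta)=\tfrac12\coth(t/2)\,\Psi(t,\beta),\qquad1\le\Psi(t,\beta)\le e^{\beta^2/2}.
\]
With $\Psi(0,\beta)=e^{\beta^2/2}$, the function $\Psi$ is continuous on $[0,\infty)\times(0,\infty)$.
\end{lemma}

\begin{proof}
The sum equals $\E\sum_{k\le\beta G/t}e^{tk}=\E e^{t\lfloor\beta G/t\rfloor+t/2}/(2\sinh(t/2))$, and $\lfloor\beta G/t\rfloor+\frac12$ has a symmetric law. This gives the identity. The lower bound is clear, and continuity follows by dominated convergence.

For the upper bound, let $f(x)=\cosh(t\lfloor x/t\rfloor+t/2)/\cosh(t/2)$. For an integer $k\ge0$ and $y\in[0,1]$,
\begin{align*}
\int_0^{t(k+y)}f&=\frac{t(1-y)\sinh(tk)+ty\sinh(t(k+1))}{\sinh t}\\
&\le\frac{\sinh(t(1-y))\sinh(tk)+\sinh(ty)\sinh(t(k+1))}{\sinh t}=\int_0^{t(k+y)}\cosh .
\end{align*}
The law of $\beta|G|$ is a mixture of uniform laws on intervals starting at zero. Hence $\Psi=\E f(\beta|G|)\le\E\cosh(\beta G)=e^{\beta^2/2}$.
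\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It is enough to treat node $n$, given $s_n=0$. A test between two equally likely laws $P_+$ and $P_-$ errs with probability at least
\[
\tfrac12\sum\min(P_+,P_-)=\tfrac12\sum\sqrt{P_+P_-}\;e^{-|L|/2},\qquad L=\log(P_+/P_-).
\]

First reveal $A$ and the unordered pair $\{Z,-Z\}$. The two possible laws of $s$ have affinity $\sum\sqrt{P_+P_-}\ge e^{-N}$. Under the law proportional to $\sqrt{P_+P_-}$, the variable $L$ is centered. Its variance is at most $Cn\sqrt{\eta_0\eta_1}\log^2(\eta_1/\eta_0)\lesssim N$, and is zero if $\eta_0=0$. Jensen's inequality gives the first bound.

Next reveal $\theta$, $s$, all labels but $Z_n$, and the graph on the first $n-1$ nodes. Only $a=(A_{nj})_j$ carries information on $Z_n$. Each of its coordinates has affinity at least $e^{-CI/n}$. Le Cam's inequality $\sum\min(P_+,P_-)\ge\frac12(\sum\sqrt{P_+P_-})^2$ gives the second bound.

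For the third, restrict to the event \eqref{eq:G1} on $n-1$ nodes, and fix $\theta_n=\vartheta$. Let $\Q_\pm$ be the law of $a$ given $Z_n=\pm1$, tilted by $e^{\mp t_0S}$. Both laws satisfy \eqref{eq:pi}, so their squared Hellinger distance is $O(n\bp^3\rho^2)=O(\bp^2J)$. Their total variation distance is thus $O(\bp\sqrt J)=o(J^{-1/2})$. By Lemma~\ref{lem:llt}(i), the error is at least
\[
\frac{1-o(1)}2\,e^{-\vartheta I}\Big(\E_{\Q_+}e^{-t_0|S|}-o(J^{-1/2})\Big).
\]
By Lemma~\ref{lem:llt} with $\zeta=0$, we have $\E_{\Q_+}e^{-t_0|S|}\sim\coth(t_0/2)/\sqrt{2\pi\mu}\asymp J^{-1/2}$. So the error is at least $(1-o(1))R(\vartheta)$, and we average over $\vartheta$. Finally, $R(\vartheta)\asymp J^{-1/2}e^{-\vartheta I}$ gives $\cR_*=e^{-(1+o(1))\theta_{\min}I}$.
\end{proof}

\end{document}
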